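# Covert Broadcasting to Any Number of Receivers: Conditions for Optimality of Time-Division and a Maximal-Error Strong Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages to $N$ receivers over a discrete memoryless broadcast channel and must hide the transmission from a warden. We work in the square root regime, with the usual absolute continuity assumptions, a relative entropy constraint $\delta$, and a sufficiently long secret key. For $N=2$ and vanishing error probability, Tan and Lee gave a sufficient condition for time-division to be optimal. We give a strictly weaker single-letter sufficient condition that applies to every $N$. It is also necessary for all binary-input channels with any number of receivers, and for almost all two-receiver channels with any input alphabet and at least three warden outputs.

We then treat every error probability $\varepsilon<1$, whether or not time-division is optimal. If the error probability is maximized over messages and keys, the covert capacity region does not depend on $\varepsilon$. If it is averaged, the region is dilated by an explicit factor that depends only on $\varepsilon$ and $\delta$. We also find the region of degraded channels with $N$ receivers, and the minimum key length at vanishing error for binary-input channels whose receivers and warden obey a common ordering.

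## I. Introduction

In covert communication, a warden observes the channel and tries to decide whether the transmitter is active or is sending a fixed "no-input" symbol. Bash, Goeckel and Towsley [1] showed that only $\Theta(\sqrt n)$ bits can be sent reliably and covertly in $n$ uses of a Gaussian channel. Bloch [2] and Wang, Wornell and Zheng [3] found the constant in this square root law for point-to-point memoryless channels.

This paper concerns a broadcast channel (BC) with $N$ legitimate receivers and one warden. The simplest strategy is time-division, which serves the receivers one at a time. Tan and Lee [4] proved that it is optimal for two receivers and vanishing error probability if the mutual informations of the two channels are suitably ordered. They asked what happens when this ordering fails, when there are more receivers, and when the error probability does not vanish. We address all three questions.

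### A. Related Work

The closest work after [4] is by Steinberg and Wigger. In [5] they found the covert capacity region of degraded two-receiver BCs and showed that superposition coding can beat time-division. For one binary-input family, their numerical results suggest that this happens whenever the condition of [4] fails. In [6] they derived a covert form of Marton's inner bound. Both papers treat two receivers and vanishing error.

Without a warden, Beigi [7] characterized, under a technical assumption, the two-receiver BCs for which time-division is optimal. Our necessity result is a covert, many-receiver counterpart of his. Lapidoth, Telatar and Urbanke [8] studied time-division in the wide-band limit.

For a single receiver and binary inputs, Tahmasbi and Bloch [9] proved a strong converse under maximal error. They also observed that all-zero codewords destroy it under average error. Bouette, Luzzi and Bloch [10] gave upper and lower bounds on the average-error covert capacity of the Gaussian channel.

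### B. Main Contribution

Under the channel assumptions of [4], and with a long key, we improve its main theorem in three ways.

1. We prove that time-division is optimal under a weaker condition and for any $N$ (Theorem 2).
2. We prove that the condition is necessary for two classes of BCs. One contains all binary-input BCs. The other contains almost all two-receiver BCs with at least three warden outputs (Theorem 2 and Corollary 1).
3. For every BC satisfying these assumptions, we determine how the region depends on the error probability (Theorem 3). No formula for the region is needed.

The third point requires a new tool. The strong Fano inequality of Liu, van Handel and Verdú [11] has a remainder of order $\sqrt n$, which is as large as a covert message. We adapt their reverse hypercontractivity argument so that the remainder depends on the codeword weight instead of the blocklength.

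### C. Intuition Behind the Main Result

Consider binary inputs. Mark a few slots and send a $1$ in each marked slot with probability $p$. The locations of the marks can convey some amount $f_j(p)$ per mark to receiver $j$. Their contents can convey a further $pd_j-f_j(p)$, where $d_j=f_j(1)$.

Let $d_1>d_2$. Use the locations for receiver 2 and the contents for receiver 1. Dividing each throughput by $d_j$ and adding gives
$$p+f_2(p)/d_2-f_1(p)/d_1,$$
whereas time-division gives $p$ for the same number of ones. Receiver 1 must also find the marks, but this can be arranged at no loss by adding marks with $p=1$. Time-division is therefore beaten if $f_2/d_2>f_1/d_1$ somewhere. Our converse bounds the gain of any code by a sum of such differences between consecutive receivers.

### D. Paper Outline

Section II gives the model and Section III the results. Sections IV, V and VI prove the main theorems, the corollaries and the key-length theorem. Section VII lists open questions.

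### E. Notation

Logarithms are natural. We write $\Phi$ for the standard normal distribution function, $h_{\rm b}$ for the binary entropy, and $[u]^+=\max(u,0)$. The input alphabet is $\mathcal X=\{0,1,\dots,K\}$. A distribution $P$ on $\mathcal X$ is identified with $(P(1),\dots,P(K))\in\mathbb R_+^K$, and $e_x$ is the $x$-th unit vector. The vector $\nu(x^n)\in\mathbb R_+^K$ counts the occurrences of each nonzero symbol in $x^n$. The sum of its entries is the weight $\mathrm{wt}(x^n)$. Vector inequalities are entrywise.

## II. Problem Formulation

A BC with a warden is a memoryless channel $P_{Y_1\cdots Y_NZ|X}$ with finite alphabets. Put $V_j=P_{Y_j|X}$, $q_j=V_j(\cdot|0)$ and $Q_x=P_{Z|X}(\cdot|x)$. We assume throughout:

- **(A1)** $Q_0,q_1,\dots,q_N$ have full support. After unused outputs are deleted, this is the absolute continuity assumption of [4].
- **(A2)** $Q_0\notin\mathrm{conv}\{Q_1,\dots,Q_K\}$.
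- **(A3)** Each $V_j$ has positive capacity.

**Definition 1.** A code of length $n$ has independent uniform messages $W_j$ taking $M_j$ values, and an independent key $S$ that is uniform on a finite set $\mathcal K$. The encoder maps $(W_1,\dots,W_N,S)$ to $X^n$. Decoder $j$ estimates $W_j$ from $(Y_j^n,S)$, and an error occurs if any decoder is wrong. The *average* error probability is averaged over messages and keys, and the *maximal* one is maximized over both. The code is *$\delta$-covert* if the law $\hat Q_{Z^n}$ of $Z^n$ satisfies $D(\hat Q_{Z^n}\|Q_0^{\times n})\le\delta$.

**Definition 2.** Let $\varepsilon\in[0,1)$ and $\delta>0$. The region $\mathcal L^{\rm avg}_{\varepsilon,\delta}$ is the closure of the set of $L\in\mathbb R_+^N$ for which there are $\delta$-covert codes with average error probabilities $\varepsilon_n$ such that
$$\liminf_{n\to\infty}\frac{\log M_j}{\sqrt{n\delta}}\ge L_j\ \text{ for all } j,\qquad\limsup_{n\to\infty}\varepsilon_n\le\varepsilon .$$
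The region $\mathcal L^{\max}_{\varepsilon,\delta}$ is defined likewise with maximal error. The key size is unrestricted except in Theorem 4.

For $\theta,\theta'\in\mathbb R^K$, define
$$\xi_\theta(z)=\sum_{x\ne0}\theta(x)\Big(\frac{Q_x(z)}{Q_0(z)}-1\Big),\qquad\langle\theta,\theta'\rangle=\mathbb E_{Q_0}[\xi_\theta\xi_{\theta'}],\qquad\|\theta\|=\langle\theta,\theta\rangle^{1/2}.$$
Thus $\|P_X\|^2=\chi_2(P_Z\|Q_0)$ is the chi-squared distance. By (A2), this seminorm is positive on $\mathbb R_+^K\setminus\{0\}$, so the sets $\{\theta\ge0:\|\theta\|\le r\}$ are compact.

Let $d_j(x)=D(V_j(\cdot|x)\|q_j)$ and $f_j(P)=D(PV_j\|q_j)$. The function $f_j$ is convex, and
$$I(P,V_j)=d_j\cdot P-f_j(P),\qquad f_j(\tau\theta)=O(\tau^2)\ \text{ as }\tau\downarrow0.\tag{1}$$

**Theorem 1** (Bloch [2]; Wang, Wornell and Zheng [3]). *The covert capacity of receiver $j$ alone, at vanishing error, is*
$$L_j^*=\sqrt2\,c_j,\qquad c_j=\max\{d_j\cdot\theta:\ \theta\ge0,\ \|\theta\|=1\}.\tag{2}$$

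Let $\theta_j$ be a maximizer in (2), and put $b_j(x)=\langle\theta_j,e_x\rangle$. The function $c_j\|\theta\|-d_j\cdot\theta$ is minimized over $\mathbb R_+^K$ at $\theta_j$. Differentiating there gives
$$0\le d_j(x)\le c_jb_j(x),\quad\text{with equality on the right if }\theta_j(x)>0.\tag{3}$$
By (3), any other maximizer $\theta'$ has $\langle\theta_j,\theta'\rangle\ge1$, so $\|\theta_j-\theta'\|=0$. Hence $b_j$ does not depend on the choice of $\theta_j$.

Time-division achieves the simplex
$$\mathcal T=\Big\{L\in\mathbb R_+^N:\ \sum_{j=1}^N L_j/L_j^*\le1\Big\}.$$
We call it *optimal* if $\mathcal L^{\rm avg}_{0,\delta}=\mathcal T$.

## III. Main Results

### A. Two Conditions on BCs

The first condition is that of [4], written for $N$ receivers. Ties may be broken in any way.

**Condition 1.** The receivers can be numbered so that $c_1\ge\dots\ge c_N$ and, for all $P$,
$$I(P,V_1)/c_1\le\dots\le I(P,V_N)/c_N.$$

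**Condition 2.** The receivers can be numbered so that $c_1\ge\dots\ge c_N$ and there are vectors $a_1,\dots,a_N\in\mathbb R^K$, with $a_1=d_1/c_1$ and $a_N=b_N$, such that
$$\frac{f_j(P)}{c_j}-\frac{f_{j-1}(P)}{c_{j-1}}\le(a_j-a_{j-1})\cdot P\qquad\text{for all }P\text{ and }2\le j\le N.\tag{4}$$

Condition 1 implies Condition 2: take $a_j=d_j/c_j$ for $j<N$ and use (1) and (3). For $N=2$, (4) reads
$$I(P,V_1)/c_1+f_2(P)/c_2\le b_2\cdot P\qquad\text{for all }P.\tag{5}$$

### B. Optimality of Time-Division and the Strong Converse

For $t\ge0$, define
$$\mu_{\varepsilon,t}=\varepsilon\,\mathcal N(0,1)+(1-\varepsilon)\,\mathcal N(t,1),\qquad\psi_\varepsilon(t)=D(\mu_{\varepsilon,t}\|\mathcal N(0,1)).$$
Let $t_{\varepsilon,\delta}$ be the unique solution of $\psi_\varepsilon(t)=\delta$, and put $\gamma_{\varepsilon,\delta}=t_{\varepsilon,\delta}/\sqrt{2\delta}$. Section IV-A shows that this is well defined and that
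$$(1-\varepsilon)^{-1/2}\le\gamma_{\varepsilon,\delta}\le(1-\varepsilon)^{-1}.\tag{6}$$

**Theorem 2.** *Assume (A1)–(A3), and let $N\ge2$, $\varepsilon\in[0,1)$ and $\delta>0$. If Condition 2 holds, then*
$$\mathcal L^{\max}_{\varepsilon,\delta}=\mathcal T,\qquad\mathcal L^{\rm avg}_{\varepsilon,\delta}=\gamma_{\varepsilon,\delta}\,\mathcal T.\tag{7}$$
*If Condition 2 fails, both regions are strictly larger than in (7), provided that the BC belongs to one of the following classes.*

- *(a) For every $j$, some maximizer in (2) has all entries positive.*
- *(b) $N=2$, $c_1\ne c_2$, and either $b_1\ne b_2$ or some symbol $x$ has $d_j(x)=c_jb_j(x)>0$ for both $j$.*

*In class (a), Conditions 1 and 2 are equivalent.*

**Corollary 1.** *(i) For binary inputs and any $N$, time-division is optimal if and only if Condition 1 holds. Equivalently, it is optimal for every pair of receivers.*

*(ii) Fix alphabets with $N=2$ and $|\mathcal Z|\ge3$. For Lebesgue-almost every triple $(V_1,V_2,P_{Z|X})$ satisfying (A1)–(A3), time-division is optimal if and only if Condition 2 holds.*

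The dependence on $\varepsilon$ in (7) is a special case of the next theorem.

**Theorem 3.** *For every BC satisfying (A1)–(A3), there is a closed set $\mathcal L\supseteq\mathcal T$, depending only on the channel, such that for all $\varepsilon\in[0,1)$ and $\delta>0$,*
$$\mathcal L^{\max}_{\varepsilon,\delta}=\mathcal L,\qquad\mathcal L^{\rm avg}_{\varepsilon,\delta}=\gamma_{\varepsilon,\delta}\,\mathcal L.$$

### C. Remarks on the Main Theorems

1. By (6), $\gamma_{\varepsilon,\delta}\to1$ as $\varepsilon\to0$, so Theorem 2 contains the main theorem of [4]. Also, $\gamma_{\varepsilon,\delta}>1$ for $\varepsilon>0$. Under (A1)–(A3), the strong converse therefore always holds for maximal error and always fails for average error.

2. Condition 2 is strictly weaker than Condition 1, even for $N=2$. Start with a binary-input BC in which $V_2$ is $V_1$ followed by erasure with probability $1/2$. Then $c_1=2c_2$ and $f_1=2f_2$. Add a symbol $2$ that acts as $1$ at receiver 1 and at the warden, and as $0$ at receiver 2. The $c_j$ are unchanged and $a_1=b_2$. Since the binary-input $f_1$ is increasing, $f_2/c_2\le f_1/c_1$, so (4) holds. Condition 1 fails for $P$ uniform on $\{0,2\}$.

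3. The pairwise test in Corollary 1(i) fails for general alphabets. Let $N=6$, and let the nonzero inputs be the vectors $x\in\{\pm1\}^6$. All outputs are $\pm1$-valued, with mean zero under the no-input symbol. Let $\mathbb E[Y_j|x]=x_j/2$. Let $\mathbb E[Z|x]$ be $1/8$ for the all-ones vector and $6/8$ for the other vectors.

   Here $d_j(x)=d\approx0.1308$, $c_j=8d$ and $b_j(x)=\mathbb E[Z|x]$. If $P$ gives mass $r$ to the other vectors, then $|\mathbb EY_i-\mathbb EY_j|\le r$. Hence $|f_i(P)-f_j(P)|\le\frac r2\log3\le5dr$, and every pair satisfies Condition 2. However, six independent uniform bits give $R_j=d$ for all $j$, so $\sum_jR_j/c_j=6/8>\|P_X\|$. By Lemma 3(i) and (10) below, $\mathcal L\ne\mathcal T$.

### D. Degraded BCs

Together with Theorem 3, the following extends the capacity result of [5] to all $N$ and $\varepsilon$.

**Corollary 2.** *Suppose that each $V_{j+1}$ is a stochastically degraded version of $V_j$. Then $\mathcal L$ is the closure of the set of $L\ge0$ satisfying*
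$$L_j\le\sqrt{\frac2{\chi_2(P_Z\|Q_0)}}\;I(U_j;Y_j|U_{j+1}),\qquad1\le j\le N,$$
*for some finite-valued Markov chain $U_N-\dots-U_2-U_1=X$ with $\Pr(X\ne0)>0$. Here $U_{N+1}$ is constant.*

### E. On the Length of the Secret Key

Regard the warden as an additional receiver, and define $f_Z$, $c_Z$ and $L_Z^*$ accordingly. The *message–key region* is the closure of the set of $(L,L_{\rm key})$ achievable with vanishing average error and $\limsup_n\log|\mathcal K|/\sqrt{n\delta}\le L_{\rm key}$.

**Theorem 4.** *Let the input be binary, and suppose that the $N+1$ channels $V_1,\dots,V_N,P_{Z|X}$ together satisfy Condition 1. Then the message–key region is given by $L\in\mathcal T$ and*
$$L_{\rm key}\ge\sum_{j=1}^NL_j\big[L_Z^*/L_j^*-1\big]^+.$$

For $N=2$, the formula in [4, Theorem 3] lacks the positive parts, and they cannot be dropped. For example, let $P_{Z|X}$ and $V_2$ be $V_1$ followed by erasure with probabilities $1/2$ and $3/4$. At $L=(L_1^*/2,L_2^*/2)$ that formula permits $L_{\rm key}=0$, whereas Theorem 4 requires $L_{\rm key}\ge L_2^*/2$.

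## IV. Proofs of Theorems 2 and 3

### A. Preliminaries

*1) The function $\psi_\varepsilon$.* We use the Donsker–Varadhan inequality
$$D(P\|Q)\ge\mathbb E_P\,g-\log\mathbb E_Q\,e^g.\tag{8}$$
For $t>0$, the log-likelihood ratio $g_t(u)=\log(\varepsilon+(1-\varepsilon)e^{tu-t^2/2})$ is strictly increasing. So for $t'>t$, (8) gives $\psi_\varepsilon(t')\ge\int g_t\,d\mu_{\varepsilon,t'}>\psi_\varepsilon(t)$. Continuity of $\psi_\varepsilon$ follows from dominated convergence. A linear $g$ in (8) and convexity of relative entropy give, respectively,
$$(1-\varepsilon)^2t^2/2\le\psi_\varepsilon(t)\le(1-\varepsilon)t^2/2.$$
Thus $t_{\varepsilon,\delta}$ is well defined and (6) holds.

*2) Single-letterization.* For a Markov chain $U-X^n-Y_j^n$, write $F_j(U)=D(P_{Y_j^n|U}\|q_j^{\times n}|P_U)$. The next proof uses a relative entropy form of the Csiszár sum identity [12].

**Lemma 1.** *Suppose that $c_i\ge c_j$ and $f_j(P)/c_j-f_i(P)/c_i\le a\cdot P$ for all $P$. Then, for every $(U,X^n)$,*
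$$F_j(U)/c_j-F_i(U)/c_i\le a\cdot\mathbb E\nu(X^n).$$

*Proof.* By averaging, it suffices to treat constant $U$. Let $G_k$ be the relative entropy between the law of $(Y_j^k,Y_{i,k+1}^n)$ and $q_j^{\times k}\times q_i^{\times(n-k)}$. Then $G_0=F_i(U)$ and $G_n=F_j(U)$. Let $P_k$ be the conditional law of $X_k$ given $(Y_j^{k-1},Y_{i,k+1}^n)$. The chain rule and memorylessness give
$$G_k-G_{k-1}=\mathbb E[f_j(P_k)-f_i(P_k)].$$
The chain rule and convexity of $f_j$ give
$$G_n=\sum_k\mathbb Ef_j(P_{X_k|Y_j^{k-1}})\le\sum_k\mathbb Ef_j(P_k).$$
Therefore
$$\frac{G_n}{c_j}-\frac{G_0}{c_i}=\Big(\frac1{c_j}-\frac1{c_i}\Big)G_n+\frac{G_n-G_0}{c_i}\le\sum_k\mathbb E\Big[\frac{f_j(P_k)}{c_j}-\frac{f_i(P_k)}{c_i}\Big]\le a\cdot\mathbb E\nu(X^n).\qquad\blacksquare$$

*3) Covering by shifts.* Identify the set of message tuples with the group $\mathcal M=\prod_j\mathbb Z_{M_j}$. We use the following standard covering fact in the manner of Ahlswede's elimination technique [13]; see also Willems [14].

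**Lemma 2.** *If $\mathcal G\subseteq\mathcal M$ and $|\mathcal G|\ge\beta|\mathcal M|>0$, there are $k=\lfloor\beta^{-1}\log|\mathcal M|\rfloor+1$ shifts $\sigma_1,\dots,\sigma_k$ such that each $w\in\mathcal M$ has an index $r(w)$ with $w+\sigma_{r(w)}\in\mathcal G$.*

*Proof.* Independent uniform shifts all fail for a given $w$ with probability at most $e^{-\beta k}<1/|\mathcal M|$. Apply the union bound. $\blacksquare$

In our applications, each tuple in $\mathcal G$ is decoded correctly with positive probability by fixed decoders of some length $\ell$. Its $j$-th entry then lies in the range of decoder $j$, so
$$\beta M_j\le|\mathcal Y_j|^\ell.\tag{9}$$

*4) Codes with symbol budgets.* The following is a vector form of capacity per unit cost [15]. A *plain code* has no key and no covertness constraint. Let $\mathcal C_0$ be the set of $(R,\theta)\in\mathbb R_+^N\times\mathbb R_+^K$ for which there are plain codes, indexed by $m$, with

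- length $O(m)$ and maximal error probability tending to zero,
- $\log M_j\ge mR_j-o(m)$ for all $j$,
- $\nu(x^\ell)\le m\theta+o(m)$ uniformly over the codewords $x^\ell$.

Let $\mathcal C$ be the closure of $\mathcal C_0$. Concatenation shows that $\mathcal C$ is a convex cone. It is preserved by decreasing $R$ and by increasing $\theta$.

For membership in $\mathcal C_0$, it suffices that the probability $\eta_m$ of an error or a budget violation tends to zero under uniform messages. To see this, let $\mathcal G$ be the set of tuples for which this event has conditional probability at most $2\eta_m$. It contains at least half of the tuples, and for large $m$ their codewords obey the budget. Lemma 2 and (9) give $O(m)$ shifts. To send $w$, transmit the codeword of $w+\sigma_{r(w)}$. Then send $r(w)$ to each receiver in turn with a point-to-point code of length $\lceil\sqrt m\rceil$. By (A3), the maximal error probability tends to zero.

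**Lemma 3.** *The cone $\mathcal C$ contains the following points.*

*(i) $R_j=I(U_j;Y_j^\ell)$ and $\theta=\mathbb E\nu(X^\ell)$, whenever $X^\ell$ is a function of independent finite-valued $U_1,\dots,U_N$.*

*(ii) For receivers $i\ne j$, input distributions $P,P'$ and $\alpha\ge0$, the point with $\theta=P+\alpha P'$,*
$$R_i=I(P,V_i),\qquad R_j=\alpha I(P',V_j)+\min_{k\in\{i,j\}}\big[f_k(P)+\alpha f_k(P')\big],$$
*and all other rates zero.*

*Proof.* (i) Draw independent i.i.d. codebooks of length $m$ for the $U_j$, and apply the function letter by letter. Averaged over the other codebooks, receiver $j$ sees the memoryless channel $P_{Y_j^\ell|U_j}$. The random coding theorem gives reliability at all smaller rates. The law of large numbers gives the budget with probability tending to one.

(ii) This is randomized time-division [12, Ch. 8] with rare cloud symbols, as in [5], [6]. Let $J$ take the values $0,1,2$ with probabilities $1-\tau-\tau\alpha$, $\tau$, $\tau\alpha$. Draw three independent i.i.d. codebooks with laws $P_J$, $P$ and $P'$. The $P$-codebook carries $W_i$, and the other two carry two parts of $W_j$. At each position, send $0$, the $P$-letter or the $P'$-letter according as $J$ is $0$, $1$ or $2$.

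Receiver $k$ can decode the $J$-codeword at any rate below
$$I(J;Y_k)=\tau f_k(P)+\tau\alpha f_k(P')-f_k(\tau\theta).$$
Knowing it, receivers $i$ and $j$ can decode their remaining codewords at rates below $\tau I(P,V_i)$ and $\tau\alpha I(P',V_j)$. The budget is $\tau\theta$. Divide by $\tau$, let $\tau\to0$, and use (1). $\blacksquare$

Define
$$\rho(R)=\min\{\|\theta\|:(R,\theta)\in\mathcal C\},\qquad\mathcal L=\{L\ge0:\rho(L)\le\sqrt2\}.\tag{10}$$
Let $\pi_j$ be the point with $R_j=c_j$, all other rates zero, and $\theta=\theta_j$. Lemma 3(i) with input law $\tau\theta_j$ and $\tau\to0$ shows that $\pi_j\in\mathcal C$. Hence $\rho(R)\le\sum_jR_j/c_j$ and $\mathcal T\subseteq\mathcal L$. The function $\rho$ is positively homogeneous. By compactness, the minimum in (10) is attained and $\mathcal L$ is closed.

Sections IV-C and IV-D prove Theorem 3 with this set $\mathcal L$. Theorem 2 thus reduces to deciding whether $\mathcal L=\mathcal T$, that is, whether
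$$\sum_jR_j/c_j\le\|\theta\|\qquad\text{for all }(R,\theta)\in\mathcal C.\tag{11}$$

### B. Proof of Theorem 2

*1) Sufficiency.* We use a weighted version of the telescoping argument for the sum rate of more capable receivers; compare [16]. Take a plain code of length $\ell$ and error probability $\eta$. Put $U_j=(W_j,\dots,W_N)$, with $U_{N+1}$ constant, and $\bar\nu=\mathbb E\nu(X^\ell)$. Fano's inequality gives
$$(1-\eta)\log M_j-1\le I(W_j;Y_j^\ell|U_{j+1})=F_j(U_j)-F_j(U_{j+1}).\tag{12}$$
Since $U_1$ determines the codeword, $F_1(U_1)=d_1\cdot\bar\nu$. Divide (12) by $c_j$, sum over $j$, and drop the term $-F_N(U_{N+1})/c_N\le0$. By Lemma 1 and (4),
$$
\begin{aligned}
\sum_j\frac{(1-\eta)\log M_j-1}{c_j}&\le\frac{F_1(U_1)}{c_1}+\sum_{j=2}^N\Big[\frac{F_j(U_j)}{c_j}-\frac{F_{j-1}(U_j)}{c_{j-1}}\Big]\\
&\le a_1\cdot\bar\nu+\sum_{j=2}^N(a_j-a_{j-1})\cdot\bar\nu=b_N\cdot\bar\nu .
\end{aligned}
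$$
Since $b_N\ge0$, every $(R,\theta)\in\mathcal C$ satisfies $\sum_jR_j/c_j\le b_N\cdot\theta=\langle\theta_N,\theta\rangle\le\|\theta\|$. This is (11).

*2) Consequences of optimality.* Now assume (11). Applying it to $\pi_i+\pi_j$ gives $\|\theta_i+\theta_j\|\ge2$, so $\|\theta_i-\theta_j\|=0$. All the $b_j$ therefore equal one vector $b$.

For $(R,\theta)\in\mathcal C$, apply (11) to $(R,\theta)+\lambda\pi_1$ and let $\lambda\to\infty$. This yields
$$\sum_jR_j/c_j\le\lim_{\lambda\to\infty}\big(\|\theta+\lambda\theta_1\|-\lambda\big)=b\cdot\theta.\tag{13}$$

Suppose that, for some receivers $i\ne j$, there is a distribution $P'$ with
$$d_j\cdot P'=c_j\,b\cdot P'\qquad\text{and}\qquad f_i(P')>f_j(P').\tag{14}$$
Fix any $P$. For large $\alpha$, the minimum in Lemma 3(ii) is attained at $k=j$. By (1) and (14), we then have $R_j=f_j(P)+\alpha c_j\,b\cdot P'$. The terms containing $\alpha$ cancel in (13), leaving
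$$I(P,V_i)/c_i+f_j(P)/c_j\le b\cdot P\qquad\text{for all }P.\tag{15}$$

*3) Necessity in class (a).* By (3), $d_j=c_jb$ for every $j$. So the equality in (14) always holds, and (15) says that $f_j/c_j\le f_i/c_i$ everywhere.

If $c_i>c_j$, then (14) holds with $P'=e_x$ for any $x$ with $b(x)>0$. If $c_i=c_j$, then either $f_i\le f_j$ everywhere, or (14) holds for some $P'$ and $f_j\le f_i$ everywhere. We can therefore number the receivers so that both $c_j$ and $f_j/c_j$ are nonincreasing in $j$. Since $I(P,V_j)/c_j=b\cdot P-f_j(P)/c_j$, Condition 1 holds. Thus (11), Condition 1 and Condition 2 are equivalent in class (a).

*4) Necessity in class (b).* Number the receivers so that $c_1>c_2$. Since (11) forces $b_1=b_2$, some $x$ has $d_j(x)=c_jb(x)>0$ for both $j$. Then $P'=e_x$ satisfies (14) with $(i,j)=(1,2)$, and (15) is (5). $\blacksquare$

### C. Achievability Proof of Theorem 3

We hide a short plain code in secret positions, an idea that goes back to [1]. Following [9], we spend the allowed average error on silence.

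Let $L\in\gamma_{\varepsilon,\delta}\mathcal L$ and $R=\sqrt\delta L$, so that $\rho(R)\le t_{\varepsilon,\delta}$. By scaling and approximation, there are $(R',\theta')\in\mathcal C_0$ with $R'$ arbitrarily close to $R$ and $\|\theta'\|<t_{\varepsilon,\delta}$. Choose $\theta$ strictly larger than $\theta'$ in every entry, with $t:=\|\theta\|<t_{\varepsilon,\delta}$. Take the plain code of index $m=\lfloor\sqrt n\rfloor$. Its length is $\ell=O(\sqrt n)$.

Put $P_n(x)=\lceil\theta(x)\sqrt n\rceil/n$ for $x\neq0$. Let $\mathcal E$ be the set of $x^n$ of weight at most $n-\ell$ whose count vector dominates that of every codeword. By Chebyshev's inequality, $\eta_n:=1-P_n^{\times n}(\mathcal E)\to0$.

The key determines three independent objects:

- a bit that equals $1$ with probability $\varepsilon'_n=\lfloor\varepsilon n\rfloor/n$;
- a word $\tilde X^n$ with law $P_n^{\times n}(\cdot|\mathcal E)$;
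- a uniform permutation of the $n$ positions.

All probabilities are rational, so a finite uniform key suffices.

If the bit is $1$, the encoder sends zeros. Otherwise it appends $n-\ell$ letters to the codeword so that the counts become $\nu(\tilde X^n)$, and sends the permuted word. The receivers undo the permutation and use the plain decoders. The average error probability is at most $\varepsilon+o(1)$. If $\varepsilon=0$, the maximal error probability is $o(1)$.

When the bit is $0$, the input has law exactly $P_n^{\times n}(\cdot|\mathcal E)$, because that law is uniform on each type class. Let $\tilde Q$ be the warden's output law for the input $P_n^{\times n}$, and put $\bar Q=\varepsilon'_nQ_0^{\times n}+(1-\varepsilon'_n)\tilde Q$. Then $\bar Q$ is a two-component mixture in which $\hat Q_{Z^n}$ has weight $1-\eta_n$. The mutual information between the component and $Z^n$ is at most $h_{\rm b}(\eta_n)$, so
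$$(1-\eta_n)D(\hat Q_{Z^n}\|Q_0^{\times n})\le D(\bar Q\|Q_0^{\times n})+h_{\rm b}(\eta_n).\tag{16}$$

Under $Q_0^{\times n}$, the likelihood ratio of $\tilde Q$ is $\Lambda_n=\prod_k(1+\xi_{P_n}(Z_k))$. Since $\sqrt nP_n\to\theta$, Taylor expansion and the central limit theorem show that $\log\Lambda_n$ converges in law to $\mathcal N(-t^2/2,t^2)$. Moreover, $\mathbb E\Lambda_n^2=(1+\|P_n\|^2)^n$ is bounded. With $\phi(u)=u\log u$, uniform integrability gives
$$D(\bar Q\|Q_0^{\times n})=\mathbb E\,\phi\big(\varepsilon'_n+(1-\varepsilon'_n)\Lambda_n\big)\to\psi_\varepsilon(t)<\delta.$$
By (16), the code is $\delta$-covert for large $n$. Hence $\gamma_{\varepsilon,\delta}\mathcal L\subseteq\mathcal L^{\rm avg}_{\varepsilon,\delta}$. The case $\varepsilon=0$ also gives $\mathcal L\subseteq\mathcal L^{\max}_{0,\delta}\subseteq\mathcal L^{\max}_{\varepsilon,\delta}$.

### D. Converse Proof of Theorem 3

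The following Fano inequality for low-weight inputs is proved in the Appendix.

**Lemma 4.** *Let $V$ be a channel with $V(\cdot|x)\le\kappa V(\cdot|0)$ for all $x$. Let $W-X^n-Y^n$, where $Y^n$ is the output of $V^{\times n}$. Suppose that, almost surely, $\mathrm{wt}(X^n)\le\omega$ and a decoder $\varphi$ satisfies $\Pr(\varphi(Y^n)=W\mid W,X^n)\ge\eta>0$. Then, for all $\tau\in(0,1)$,*
$$H(W|Y^n)\le\omega\log\frac1{1-\tau}+\frac\kappa\tau\log\frac1\eta .$$

Fix $\delta$-covert codes that achieve $L$ under the average criterion, and put $R=\sqrt\delta L$. We may assume $\rho(R)>0$. Fix $t\in(0,\rho(R))$. We will show that $\psi_\varepsilon(t)\le\delta$.

*1) A linear cost.* Let $\theta^*$ attain $\rho(R)$. Put $v=\xi_{\theta^*}/\|\theta^*\|$, which has mean $0$ and variance $1$ under $Q_0$. Put $b^*(x)=\mathbb E_{Q_x}v=\langle\theta^*,e_x\rangle/\|\theta^*\|$. The point $\theta^*$ minimizes $\|\theta\|^2$ over the convex set $\{\theta:(R,\theta)\in\mathcal C\}$. First-order optimality gives
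$$b^*\cdot\theta\ge b^*\cdot\theta^*=\rho(R)\qquad\text{whenever }(R,\theta)\in\mathcal C.\tag{17}$$
Taking $\theta=\theta^*+e_x$ shows that $b^*\ge0$. Define
$$\mathcal A=\{x^n:\ \mathrm{wt}(x^n)\le n^{2/3},\ b^*\cdot\nu(x^n)\le t\sqrt n\}.$$

*2) Codewords in $\mathcal A$ are almost never decoded.* For a key value $s$, let $\mathcal G_s$ be the set of message tuples whose codeword lies in $\mathcal A$ and whose probability of correct decoding is at least $1/n$. We claim that, for all large $n$ and all $s$,
$$|\mathcal G_s|\le|\mathcal M|/n.\tag{18}$$

Suppose that (18) fails for some $s$. Lemma 2 and (9), with $\beta=1/n$, give $k=O(n^2)$ shifts. Let $U=(U_1,\dots,U_N)$ be uniform on $\mathcal M$, and let $X^n$ be the codeword of $W'=U+\sigma_{r(U)}\in\mathcal G_s$ under key $s$. By (A1), Lemma 4 applies to each $W'_j$. Take $\omega=n^{2/3}$, $\eta=1/n$ and $\tau=n^{-1/3}$. Since $W'_j$ and $r(U)$ determine $U_j$,
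$$H(U_j|Y_j^n)\le\log k+H(W'_j|Y_j^n)=O(n^{1/3}\log n),$$
with a constant that depends only on the channel.

Fix $\lambda\in(t/\rho(R),1)$. For large $n$, it follows that $I(U_j;Y_j^n)\ge\lambda\sqrt nR_j$ for every $j$. The $U_j$ are independent, so Lemma 3(i) gives
$$\big(R,\ \mathbb E\nu(X^n)/(\lambda\sqrt n)\big)\in\mathcal C.$$
As $X^n\in\mathcal A$, (17) yields $\rho(R)\le t/\lambda<\rho(R)$. This contradiction proves (18).

Return to the original code. By (18), its average error probability is at least $(1-1/n)(\Pr(X^n\in\mathcal A)-1/n)$. Hence
$$\limsup_n\Pr(X^n\in\mathcal A)\le\varepsilon.\tag{19}$$

*3) The warden's statistic.* By (A2) and separation, there is a function $v_0$ with $\mathbb E_{Q_0}v_0=0$ and $\mathbb E_{Q_x}v_0\ge1$ for all $x\ne0$. Define
$$T=\begin{cases}n^{-1/2}\sum_kv(Z_k)&\text{if }\sum_kv_0(Z_k)\le n^{2/3}/2,\\+\infty&\text{otherwise.}\end{cases}$$
Given any input word, $\sum_kv_0(Z_k)$ has variance $O(n)$. By Chebyshev's inequality, $\Pr(T=\infty)\to0$ under $Q_0^{\times n}$, so there $T$ converges in law to $\mathcal N(0,1)$. Likewise, $\Pr(T=\infty|x^n)\to1$ uniformly over words of weight above $n^{2/3}$.

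For the remaining words, $\sum_kv(Z_k)$ has bounded independent terms, mean $b^*\cdot\nu(x^n)$ and variance $n+O(n^{2/3})$. The Berry–Esseen theorem gives, uniformly,
$$\Pr(T\le u|x^n)\le\Phi\big(u-b^*\cdot\nu(x^n)/\sqrt n\big)+o(1).$$
Thus $\Pr(T\le u|x^n)$ is at most $\Phi(u)+o(1)$ on $\mathcal A$, because $b^*\ge0$, and at most $\Phi(u-t)+o(1)$ off $\mathcal A$. By (19), for every real $u$,
$$\limsup_n\hat Q_{Z^n}(T\le u)\le\varepsilon\Phi(u)+(1-\varepsilon)\Phi(u-t).\tag{20}$$

*4) Taking limits.* Let $g$ be $g_t$ clipped to $[-B,B]$. It is bounded, continuous and nondecreasing, so $\mathbb Eg(T)=g(\infty)-\int\Pr(T\le u)\,dg(u)$. Apply (8) to $g(T)$, and use (20) and Fatou's lemma:
$$\delta\ge\int g\,d\mu_{\varepsilon,t}-\log\int e^g\,d\Phi .$$
As $B\to\infty$, the right side tends to $\psi_\varepsilon(t)$ by dominated convergence. Letting $t\uparrow\rho(R)$ gives $\rho(R)\le t_{\varepsilon,\delta}$, that is, $L\in\gamma_{\varepsilon,\delta}\mathcal L$.

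Under the maximal criterion with $\varepsilon<1$, every message tuple and key has success probability at least $1/n$ for large $n$. Then (18) gives $\Pr(X^n\in\mathcal A)\le1/n$. Steps 3 and 4 apply with $\varepsilon$ replaced by $0$, and give $L\in\mathcal L$. $\blacksquare$

## V. Proofs of the Corollaries

### A. Proof of Corollary 1

(i) Every binary-input BC is in class (a), which gives the first equivalence. Pointwise comparison of functions is transitive. So Condition 1 holds for all $N$ receivers exactly when it holds for every pair.

(ii) Draw all rows of the three channels independently and uniformly. We show that, almost surely on the event (A2), the BC is in class (b).

Condition on $P_{Z|X}$, $V_2$ and $q_1$. The entries of $d_1$ are then independent and positive. They have densities, because $p\mapsto D(p\|q_1)$ is smooth with a single critical point. Since $c_1$ is positively homogeneous in $d_1$, the event $c_1=c_2$ is null.

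Suppose that $b_1=b_2$ and that $\theta_1$ is positive at two symbols $x\ne x'$. By (3), $d_1(x)/d_1(x')=b_2(x)/b_2(x')$, which is also a null event. The same holds with the receivers exchanged. So, almost surely, $b_1=b_2$ implies that each $\theta_j$ is supported on a single symbol $x_j$.

In that case $\|\theta_1-\theta_2\|^2=(b_1-b_2)\cdot(\theta_1-\theta_2)=0$, so $Q_{x_1}-Q_0$ and $Q_{x_2}-Q_0$ are parallel. For $|\mathcal Z|\ge3$, this almost surely forces $x_1=x_2$. By (3), this symbol is the one required in (b). $\blacksquare$

### B. Proof of Corollary 2

Random superposition codes achieve all rates below $I(U_j;Y_j|U_{j+1})$ on a degraded BC [17], and each of their codewords is i.i.d. with law $P_X$. These rates therefore lie in $\mathcal C$ with $\theta=P_X$. Scaling by $\sqrt2/\|P_X\|$ proves achievability.

For the converse, $\mathcal C$ depends only on the marginal channels, so we may assume physical degradedness. Take $(R,\theta)\in\mathcal C_0$ with $\theta\ne0$. Pad the codewords to a common length $\ell=O(m)$ and a common count vector $m\theta+o(m)$. As in Gallager's converse [18], put
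$$U_{jk}=(W_j,\dots,W_N,Y_j^{k-1},\dots,Y_N^{k-1}).$$
Given $Y_j^{k-1}$, the past outputs of the weaker receivers are independent of the messages and of $Y_{jk}$. Hence
$$I(W_j;Y_j^\ell|W_{j+1},\dots,W_N)\le\sum_k\big[H(Y_{jk}|U_{j+1,k})-H(Y_{jk}|U_{jk})\big]\le\ell\,I(U_j;Y_j|U_{j+1}).$$
Here $U_j$, for $j\le N$, is $U_{jk}$ together with a uniform time index $k$. Since $U_1$ determines $X$, it may be replaced by $X$.

We have $\ell P_X=m\theta+o(m)$. Fano's inequality therefore puts $\sqrt2R/\|\theta\|$ in the stated region. That region is closed and is preserved by decreasing $L$. Approximating points of $\mathcal C$ by such $(R,\theta)$ shows that it contains $\mathcal L$. $\blacksquare$

## VI. Proof of Theorem 4

For achievability we use the following consequence of [9, Theorem 1]. For a binary-input channel $V_j$ satisfying (A1)–(A3) and any $\eta>0$, there are $\delta$-covert codes with error probability at most $\eta$ and, for large $n$,
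$$\log M\ge\sqrt{n\delta}\,(L_j^*-\eta),\qquad\log|\mathcal K|\le\sqrt{n\delta}\,\big([L_Z^*-L_j^*]^++\eta\big).$$
Give receiver $j$ the fraction $L_j/L_j^*$ of both the blocklength and $\delta$, and use independent keys. The relative entropies and the key lengths add. Letting $\eta\to0$ slowly achieves the stated region.

For the converse, Theorem 2 gives $L\in\mathcal T$. Number the receivers as in Condition 1, and let $i$ be the first with $c_i<c_Z$. If there is none, the key bound is trivial. For binary inputs, $d_j/c_j$ is the same for all $N+1$ channels, so Condition 1 gives
$$f_Z/c_Z\ge f_i/c_i\ge\dots\ge f_N/c_N.$$
Inequality (12) holds with $U_j=(W_j,\dots,W_N,S)$ and $U_{N+1}=S$. Divide it by $c_j$, sum over $j\ge i$, and apply Lemma 1 with $a=0$:
$$\sum_{j\ge i}\frac{(1-\varepsilon_n)\log M_j-1}{c_j}\le\frac{F_i(U_i)}{c_i}\le\frac{F_Z(U_i)}{c_Z}.$$
On the other hand,
$$F_Z(U_i)=I(U_i;Z^n)+D(\hat Q_{Z^n}\|Q_0^{\times n})\le\log|\mathcal K|+\sum_{j\ge i}\log M_j+\delta.$$
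Therefore
$$\log|\mathcal K|\ge\sum_{j\ge i}\big((1-\varepsilon_n)c_Z/c_j-1\big)\log M_j-O(1).$$
The coefficients are positive for large $n$. Dividing by $\sqrt{n\delta}$ and letting $n\to\infty$ completes the proof. $\blacksquare$

## VII. Conclusion and Future Work

For discrete memoryless BCs satisfying (A1)–(A3), we gave a sufficient condition for optimality of time-division with any number of receivers, and proved it necessary in two classes. We also determined how the covert capacity region depends on the error probability when the key is unrestricted. Two questions remain.

1. We have not shown that Condition 2 is necessary outside classes (a) and (b). Remark 3 shows that a general criterion cannot consist of testing time-division on each pair of receivers.
2. The scheme for Theorem 3 uses a long key. We do not know the minimum key length outside the setting of Theorem 4.

## Appendix: Proof of Lemma 4

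For a distribution $p$ and $s\in[0,1)$, define the Markov operator $A_{p,s}h=(1-s)h+s\,\mathbb E_ph$. We need the following case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [19]. For $s\in(0,1)$, $p=p_1\times\dots\times p_n$ and $h\ge0$,
$$\mathbb E_p\log\Big(\bigotimes_kA_{p_k,s}\Big)h\ge\frac1s\log\mathbb E_ph^s.\tag{21}$$

For completeness we prove (21). By continuity, assume $h>0$. For $n=1$, normalize $\mathbb Eh=1$. For $y>0$ and $u=(1-s)y+s$, we claim that
$$\log u\ge(y^s-1)/s-s(y-1).$$
The difference of the two sides vanishes at $y=1$, and its derivative is $(1-s)/u+s-y^{s-1}$. By the weighted AM–GM inequality,

- for $y\ge1$, we have $(1-s)/u+s\ge u^{s-1}\ge y^{s-1}$;
- for $y\le1$, we have $(1-s)/u+s\le1/u\le y^{s-1}$.

This proves the claim. Setting $y=h$ and averaging gives $\mathbb E\log A_{p,s}h\ge(\mathbb Eh^s-1)/s\ge s^{-1}\log\mathbb Eh^s$.

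For $n>1$, put $\Gamma(h')=(\mathbb E\,h'^s)^{1/s}$ for functions $h'$ of the last $n-1$ coordinates, and put $\bar h(y_1)=\Gamma(h(y_1,\cdot))$. By induction and concavity of $\Gamma$, the left side of (21) is at least
$$\mathbb E\log\Gamma\big((A_{p_1,s}h)(Y_1,\cdot)\big)\ge\mathbb E\log A_{p_1,s}\bar h.$$
The case $n=1$, applied to $\bar h$, now gives (21).

To prove the lemma, let $q=V(\cdot|0)$ and
$$g(w|\cdot)=A_{q,\tau}^{\otimes n}\,\mathbf 1\{\varphi=w\}.$$
These functions sum to one over $w$. They therefore form a conditional distribution, and
$$H(W|Y^n)\le-\mathbb E\log g(W|Y^n).\tag{22}$$

Fix a value $(w,x^n)$ of positive probability. Put $p_k=V(\cdot|x_k)$ and $s=\tau/\kappa\le\tau$.

- If $x_k\ne0$, then $\tau q\ge sp_k$, so $A_{q,\tau}\ge(1-\tau)A_{p_k,s}$ entrywise.
- If $x_k=0$, then $p_k=q$ and $A_{q,\tau}=A_{p_k,s'}A_{p_k,s}$, where $(1-s')(1-s)=1-\tau$.

Only the nonzero letters contribute a factor $1-\tau$. Hence
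$$g(w|\cdot)\ge(1-\tau)^\omega\,A'\Big(\bigotimes_kA_{p_k,s}\Big)\mathbf 1\{\varphi=w\},$$
where $A'$ is a Markov operator that preserves $p$. By Jensen's inequality, applying $A'$ cannot decrease the $p$-mean of the logarithm. So (21) gives
$$\mathbb E_p\log g(w|\cdot)\ge\omega\log(1-\tau)+\frac\kappa\tau\log\eta.$$
Averaging over $(W,X^n)$ in (22) proves the lemma. $\blacksquare$
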